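# Sharp Estimates for Viscosity Subdifferentials and the Singlevaluedness of Hamilton-Jacobi Operators

Claude

*Autonomous unpublished manuscript*

We consider Banach spaces of dimension at least five with a $\mathcal C^1$ Lipschitz bump function. For each concave non-Lipschitz modulus $\omega$, we find the optimal rate, up to constants, in the weak Preiss theorem of El Haddad and Deville. We then characterize the pairs $(\omega,\lambda)$ for which the viscosity operator $u\mapsto H(Du)$ is singlevalued whenever $u$ has modulus $O(\omega)$ and $H$ has Lipschitz constant $O(\lambda(R))$ on the ball of radius $R$. With a logarithmic loss, our examples exist from dimension three on. They are bounded and defined on the whole space, and they show that singlevaluedness can fail for smooth Hamiltonians whose derivative grows arbitrarily slowly.

## 1. Introduction

El Haddad and Deville [1, Corollary 2.2] proved a substitute for Preiss' theorem [2]. On a Banach space with a $\mathcal C^1$ Lipschitz bump, a uniformly continuous function has, in every ball, a subgradient and a supergradient which are as close as one wishes. They deduced that the operator $A_H:u\mapsto H(Du)$ is singlevalued when $H$ is uniformly continuous [1, Theorem 3.5]. Our purpose is to find out how far these two results can be improved.

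In section 2, we ask how large the two gradients must be. If $u$ has modulus $\omega$, doubling the variables gives gradients of size $O(\omega(r)/r)$ at distance $O(\omega(r))$ from each other. We prove that this is optimal in dimension at least five, for every concave non-Lipschitz modulus.

In section 3, we consider Hamiltonians with Lipschitz constant $O(\lambda(R))$ on the ball of radius $R$. On a space of dimension at least five with a $\mathcal C^1$ Lipschitz bump, the corresponding operators are all singlevalued on the functions of modulus $O(\omega)$ if and only if
$$\liminf_{r\to0}\ \omega(r)\,\lambda\big(K\omega(r)/r\big)=0\qquad\text{for every }K>0 .$$
In dimensions three and four, our examples miss this threshold by the square of a logarithm. They still give, for every unbounded $\lambda$, a smooth $H$ on $\mathbb R^3$ and a periodic $u$ at which $A_H$ is multivalued. Hence the singlevaluedness problem on the whole space, stated in [3, Remark 2.5] and [1, Remark 3.6], has a negative answer in every dimension at least three.

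Positive results were obtained by Frankowska [4] in dimension one, by Evans [5] for uniformly continuous $H$ in finite dimensions, and by Newcomb and Su [6] under weak coercivity. The closest work is that of Tran and Yu [7]. They constructed a function on the unit ball of $\mathbb R^4$ which solves $H(Du)=c$ for all $c\in[1,2]$, with $H$ smooth. That example is confined to bounded domains, and it comes with no estimate on $\omega$ or $\lambda$.

We use two ideas from [7]. The first is to build a planar function from successive generations of ever steeper ridges and valleys. The second is to record the contact point in the gradient by adding variables, which they do through $F(x)+t\cdot x$. We replace this by $F(x)+t\cdot G(x)$, where $G$ is as rough as $F$ and separates ridges from valleys by the largest possible order at every scale. We also need a different planar construction, with constants independent of the generation, and a way of passing to the whole space.

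Let us fix the notation. A *bump* is a nonzero function with bounded support. For a continuous function $u$ on a real Banach space $X$, the set $D^+u(x)$ (resp. $D^-u(x)$) consists of the derivatives $\varphi'(x)$ of the $\mathcal C^1$ functions $\varphi$ for which $u-\varphi$ has a local maximum (resp. minimum) at $x$. Local extrema need not be strict. The Euclidean norm is written $|\cdot|$, and *periodic* means $2$-periodic in each coordinate.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. We put
$$\sigma(r)=\omega(r)/r .$$
The function $\sigma$ is nonincreasing, and we call $\omega$ *non-Lipschitz* if $\sigma$ is unbounded. We write $u\in C^\omega(X)$ if $|u(x)-u(y)|\le C\omega(\|x-y\|)$ for some $C$ and all $x,y$.

It is enough to construct examples in Euclidean spaces:

**Fact 1.1.** *Let $\dim X\ge n$. There are bounded linear maps $J:\mathbb R^n\to X$ and $P:X\to\mathbb R^n$ with $PJ=\mathrm{id}$ and $\|J\|\le1$. If $u$ is continuous on $\mathbb R^n$ and $p\in D^\pm(u\circ P)(y)$, then $J^*p\in D^\pm u(Py)$.*

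Indeed, take $J$ injective, obtain $P$ from the Hahn-Banach theorem, and restrict the test function to $y+J\mathbb R^n$.

The Hamiltonian of [7] separates the closure of the set of all subgradients from that of all supergradients. The reformulation of the problem in [1, Remark 3.6] also asks for such a separation. It can only be achieved locally:

**Fact 1.2.** *If $u$ is uniformly continuous on $\mathbb R^n$, then the closures of $\bigcup_xD^+u(x)$ and $\bigcup_xD^-u(x)$ intersect.*

Indeed, $|u(x)-u(y)|\le1+K|x-y|$ for some $K$. So a subsequence of $u(jx)/j$ converges locally uniformly to a Lipschitz function $v$. At a point where $v$ is differentiable, its derivative belongs to both $D^+v$ and $D^-v$. By the stability of strict extrema, it is a limit of supergradients of $u$ and also of subgradients of $u$.

For the positive results we use the smooth variational principle of Deville, Godefroy and Zizler [8].

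**Theorem 1.3.** *Let $Y$ be a Banach space with a $\mathcal C^1$ Lipschitz bump. Let $\Psi:Y\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded below. For each $\delta>0$ there is a $\mathcal C^1$ function $\gamma$, with $\|\gamma\|_\infty<\delta$ and $\|\gamma'\|_\infty<\delta$, such that $\Psi+\gamma$ attains its minimum.*

## 2. The distance between subgradients and supergradients

The main result of this section is the following lower bound.

**Theorem 2.1.** *Let $X$ be a Banach space with $\dim X\ge5$, and let $\omega$ be a non-Lipschitz modulus. There are a bounded function $u\in C^\omega(X)$ and an open ball $B$ with the following property. If $0<r\le1$, $x^\pm\in B$, $p^\pm\in D^\pm u(x^\pm)$ and $\|p^\pm\|\le\sigma(r)$, then*
$$\|p^+-p^-\|\ge\omega(r).$$

It should be compared with the next estimate, which comes from keeping track of the constants in the usual doubling argument.

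**Proposition 2.2.** *Let $X$ have a $\mathcal C^1$ Lipschitz bump. There is a constant $C_X$ with the following property. Suppose that $|u(x)-u(y)|\le\omega(\|x-y\|)$ on $X$, and let $x_0\in X$ and $0<r\le\varepsilon$. Then there are $x^\pm\in X$ and $p^\pm\in D^\pm u(x^\pm)$ such that:*

(1) $\|x^\pm-x_0\|<2\varepsilon$,

(2) $\|p^\pm\|\le C_X\,\sigma(r)$,

(3) $\|p^+-p^-\|\le C_X\,\omega(r)/\varepsilon$.

**Remark 2.3.** Take $\omega(r)=r^\alpha$ with $0<\alpha<1$, on a space to which both statements apply. To obtain $\|p^+-p^-\|<\delta$ in a fixed ball, gradients of size $\delta^{-(1-\alpha)/\alpha}$ are sufficient and in general necessary, up to constants.

**Proof of Proposition 2.2.** Choose a $K$-Lipschitz $\mathcal C^1$ function $\beta:X\to[0,1]$ with $\beta(0)=1$ and $\beta(x)=0$ for $\|x\|\ge1$. Set
$$W(x,y)=3\omega(r)\,\beta\Big(\frac{x-y}{r}\Big)\,\beta\Big(\frac{x-x_0}{\varepsilon}\Big).$$
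Let $\Psi(x,y)=u(y)-u(x)-W(x,y)$ on $D=\{\|x-x_0\|\le\varepsilon,\ \|x-y\|\le r\}$, and let $\Psi=+\infty$ elsewhere.

The space $X\times X$ has the bump $\beta(x)\beta(y)$. Theorem 1.3 gives $\gamma$, with $\|\gamma\|_\infty<\omega(r)$ and $\|\gamma'\|_\infty<\omega(r)/\varepsilon$, such that $\Psi+\gamma$ has a minimum at some point $(x^+,x^-)$. Comparing with $(x_0,x_0)$, we get $\Psi(x^+,x^-)<-\omega(r)$. Thus $W(x^+,x^-)\ne0$, and the point is interior to $D$. This gives (1), and also
$$p^+:=\partial_x(\gamma-W)(x^+,x^-)\in D^+u(x^+),\qquad p^-:=\partial_y(W-\gamma)(x^+,x^-)\in D^-u(x^-).$$
The derivatives of $\beta((x-y)/r)$ cancel in $p^+-p^-$. Hence (2) and (3) hold with $C_X=6K+2$. $\square$

For the rest of this section, $\omega$ is a non-Lipschitz modulus. Multiplying by a constant, we assume that $\omega(1)=1$. We discretize $\omega$ as is customary in interpolation theory (see [9]). Put $Q=256$.

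**Fact 2.4.** *There are integer powers of two $\ell_k,a_k$ $(k\ge0)$, with $\ell_0=a_0=1$, such that, for $L_k=a_k/\ell_k$:*

(1) $a_k\le\omega(\ell_k)<2a_k$,

(2) *for $k\ge1$ we have $a_k\le a_{k-1}/Q$ and $L_k\ge QL_{k-1}$, and at least one of these is an equality.*

Indeed, for dyadic $\ell$ let $a(\ell)$ be the largest power of two not exceeding $\omega(\ell)$. When $\ell$ is halved, either $a$ is halved and $a/\ell$ is unchanged, or $a$ is unchanged and $a/\ell$ is doubled. Moreover $a\to0$ and $a/\ell\to\infty$. Starting from $\ell_{k-1}$, stop at the first scale where both inequalities in (2) hold.

All our examples come from the following planar statement.

**Theorem 2.5.** *Let $d\in\{1,3\}$. Put $\Lambda_k=L_k$ if $d=3$, and $\Lambda_k=L_k/(k+1)^2$ if $d=1$. There are periodic maps $F:\mathbb R^2\to\mathbb R$ and $G:\mathbb R^2\to[-1,1]^d$, with components in $C^\omega(\mathbb R^2)$, and nonempty closed sets $E_k^\pm\subset\mathbb R^2$, such that for every $k\ge0$:*

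(1) $\operatorname{dist}\big(G(E_k^+),G(E_k^-)\big)\ge a_k/6$,

(2) *if $\psi:\mathbb R^d\to\mathbb R$ is $2$-Lipschitz, $q\in D^\pm(F+\psi\circ G)(x)$ and $|q|<\Lambda_k$, then $x\in E_k^\pm$.*

We first deduce the lower bound.

**Proof of Theorem 2.1.** Take $d=3$, and let $\bar t$ be the nearest point of $[-1,1]^3$ to $t\in\mathbb R^3$. The function $v(x,t)=F(x)+\bar t\cdot G(x)$ is bounded and belongs to $C^\omega(\mathbb R^5)$.

If $t\in(-1,1)^3$ and $(q,\tau)\in D^\pm v(x,t)$, then $\tau=G(x)$ and $q\in D^\pm(F+t\cdot G)(x)$. By Theorem 2.5, a supergradient and a subgradient of $v$ over $\mathbb R^2\times(-1,1)^3$, both of norm less than $L_j$, are at distance at least $a_j/6$.

Let $\ell_k\le r\le\ell_{k-1}$. Then $\omega(r)<2a_{k-1}$ and $\sigma(r)<2L_k$. Choose $j=k$ if $a_k=a_{k-1}/Q$, and $j=k-1$ otherwise. By Fact 2.4,
$$\omega(r)<2Qa_j,\qquad \sigma(r)<2QL_j .$$
Thus $12Qv$ has the required property on $\mathbb R^2\times(-1,1)^3$. By Fact 1.1, we may take $u=12Q\,v\circ P$ and a small ball $B$ about the origin. $\square$

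To prove Theorem 2.5, we need a class of functions which can be refined repeatedly without loss in the constants. On $[0,1]^2$, consider the Hamacher product
$$\mu(\xi,\eta)=\frac{\xi\eta}{\xi+\eta-\xi\eta},\qquad\mu(0,0)=0 .$$
It is continuous and symmetric, and it equals $\min(\xi,\eta)$ on the boundary of the square. Away from the origin,
$$\partial_\xi\mu=\frac{\eta^2}{(\xi+\eta-\xi\eta)^2}\in[0,1],\qquad
\partial_\xi\mu\ge\tfrac14\ \text{ if }\xi\le\eta,\qquad
\partial_\xi\mu\ge\tfrac19\ \text{ if }\xi\le2\eta. \tag{2.1}$$

Let $h:\mathbb Z^2\to\mathbb Z$. Suppose that on each unit square its four values lie in a set $\{\nu,\nu+1\}$, and that some two opposite vertices have different values. We call $\nu$ and $\nu+1$ the *bottom* and *top* values of the square. In suitable isometric coordinates $(\xi,\eta)\in[0,1]^2$, the values of $h-\nu$ at the vertices are those of
$$\eta,\qquad\min(\xi,\eta)\qquad\text{or}\qquad\max(\xi,\eta).$$
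We say that the square is of type I, II or III accordingly, and we extend $h-\nu$ to it by
$$\eta,\qquad\mu(\xi,\eta)\qquad\text{or}\qquad1-\mu(1-\xi,1-\eta).$$
The extension is affine on each side, so it is continuous on $\mathbb R^2$. On each square, the top value is attained exactly at the vertices having that value and on the sides joining two such vertices. The same holds for the bottom value.

A function $g(x)=b\,h(x/\ell)$ with $b,\ell>0$ will be called *$(\ell,b)$-admissible*. It is $2b/\ell$-Lipschitz, and $-g$ is also $(\ell,b)$-admissible. We say that a function $w$ *rises from $x$ at rate $c$ along $S$* if $S$ is a nondegenerate segment with endpoint $x$ and $w(y)\ge w(x)+c|y-x|$ for all $y\in S$.

**Fact 2.6.** *Let $g$ be $(\ell,b)$-admissible. If $x$ lies in a square of the grid and $g(x)$ is not its top value, then $g$ rises from $x$ at rate $b/(9\ell)$ along some segment. In particular, $x$ is a local maximum of $g$ if and only if $g(x)$ is the top value of every square containing $x$.*

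Indeed, type I is clear, and it remains to treat $\mu$ and $-\mu$ at a point with $\xi\le\eta$. If $\mu<1$, move towards $(1,1)$. By (2.1), $\mu$ increases at rate at least $1/(4\sqrt2)$. If $\mu>0$, decrease $\xi$. Then $\mu$ decreases at rate at least $1/4$.

The refinement below creates flat ridges $T^+$ and flat valleys $T^-$, along which the old function keeps a definite slope.

**Lemma 2.7.** *Let $g$ be $(\ell,b)$-admissible. Let $M\ge1$ and $n\ge6$ be integers with $n$ even, and put $\tilde\ell=\ell/(Mn)$ and $\tilde b=b/(4M)$. There are an $(\tilde\ell,\tilde b)$-admissible function $\tilde g$ and two unions $T^\pm$ of closed sides of the grid $\tilde\ell\,\mathbb Z^2$ such that:*

(1) *On each square of the grid $\ell\mathbb Z^2$, $\tilde g$ lies between the bottom and top values of $g$. Moreover $|\tilde g-\hat g|\le4\tilde b$ for some $b/\ell$-Lipschitz function $\hat g$.*

(2) *We have $\tilde g=g$ on $g^{-1}(b\mathbb Z)$, and this set does not meet $T^+\cup T^-$. Also*
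$$\tilde g(T^+)\subset\tilde b\,(4\mathbb Z+3),\qquad\tilde g(T^-)\subset\tilde b\,(4\mathbb Z+2).$$

(3) *The components of $T^+$ and $T^-$ are rooted trees.*

(4) *If $x$ is a local maximum of $\pm\tilde g$ but not of $\pm g$, then $\pm g$ rises from $x$ at rate $b/(9\ell)$ along a segment contained in $T^\pm$.*

*If $g$ is periodic and $1/\ell$ is an integer, then $\tilde g$, $T^\pm$ and the roots can be chosen periodic.*

**Proof.** Rescale so that $\tilde\ell=\tilde b=1$. Then $\ell=N:=Mn$ and $b=4M$. Identify each large square with $[0,N]^2$ through the coordinates which define its type. In the periodic case, choose these coordinates periodically.

Let $\nu\in4M\mathbb Z$ be the bottom value of a large square. According to its type, set
$$\rho(i,j)=j,\qquad\min(i,j)\qquad\text{or}\qquad\max(i,j).$$
The bottom and top values of $g$ are attained exactly where $\rho=0$ and $\rho=N$. The functions $\hat g=\nu+4\rho/n$ agree with $g$ on the sides of the large squares. So they define a $b/\ell$-Lipschitz function on $\mathbb R^2$.

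*Step 1: a colouring.* Call a lattice point *odd* if both its coordinates are odd, *even* if both are even, and *mixed* otherwise. Since $N$ is even, this does not depend on the chosen coordinates. To an odd or even point $v=(i,j)\in\mathbb Z^2$, assign the direction $e(v)=(0,1)$ in the following cases:

- type I;
- type II and $j\le i$;
- type III and $j>i$.

Otherwise put $e(v)=(1,0)$. The coordinate of $v$ in the direction $e(v)$ is always equal to $\rho(v)$.

Each mixed point is a vertex of exactly one unit square whose lower left corner $v$ is odd. The opposite corner $v^*=v+(1,1)$ is even, and $e(v^*)=e(v)$. The two mixed vertices of this square are therefore $v+e(v)$ and $v^*-e(v^*)$. So we can define a colouring $c:\mathbb Z^2\to\{0,1\}$ by
$$c(v)=c(v+e(v))=1\quad(v\text{ odd}),\qquad c(v)=c(v-e(v))=0\quad(v\text{ even}).$$

Consider a side of the large square on which $\rho$ is not constant. At each even point $v$ of this side with $0<\rho(v)<N$, the direction $e(v)$ is parallel to the side. Hence all lattice points of the side with $3\le\rho\le N-2$ have colour $0$.

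*Step 2: the function $\tilde g$.* For a lattice point $w\in[0,N]^2$, write $\rho(w)=ln+s$ with integers $l$ and $0\le s<n$. We call $s$ the *residue* of $w$. Set
$$\tilde g(w)=\nu+4l+\begin{cases}s&\text{if }s\le2,\\ 2+c(w)&\text{if }3\le s\le n-2,\\ 3&\text{if }s=n-1.\end{cases}$$
This equals $g(w)$ when $\rho(w)\in\{0,N\}$. By the end of Step 1, adjacent large squares give the same values on their common side.

On a unit square, $\rho$ ranges over an interval $[\rho_0,\rho_0+1]$, and it takes the two end values at opposite vertices. Write $\rho_0=ln+s$ with $0\le s<n$.

- If $s\in\{0,1,n-1\}$, call the square *thin*. Then $\tilde g-\rho$ is constant on its vertices.
- If $2\le s\le n-2$, call it *thick*. Then the values at its vertices lie in $\{\nu+4l+2,\nu+4l+3\}$. The even vertex has the smaller value, and the opposite odd vertex has the larger one.

Thus $\tilde g$ extends to a $(1,1)$-admissible function. Where $ln\le\rho\le(l+1)n$, both $\tilde g$ and $\hat g$ lie in $[\nu+4l,\nu+4l+4]$. This proves (1). The set $g^{-1}(b\mathbb Z)$ is a union of vertices and sides on which $\rho\in\{0,N\}$, so $\tilde g=g$ there.

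*Step 3: the trees.* In each large square, draw the following directed edges:

- from $v$ to $v+2e(v)$, for each odd $v$ with residue in $[3,n-3]$;
- from $v$ to $v-2e(v)$, for each even $v$ with residue in $[4,n-2]$.

Let $T^+$ be the union of the edges of the first kind, and $T^-$ the union of those of the second kind.

The moving coordinate of an edge starts at $\rho(v)$, so the edge stays in the large square. Along the edge, $\rho$ is monotone and $1$-Lipschitz, and the midpoint has residue in $[3,n-2]$. It follows that $\tilde g=\nu+4l+3$ on an edge of the first kind, and $\tilde g=\nu+4l+2$ on an edge of the second kind. Since $0<\rho<N$ on all edges, (2) is proved.

In type II, the moving coordinate exceeds the fixed one by at most $2$, and the fixed one is at least $2$. So the last inequality of (2.1) applies along the whole edge. In type III, the same is true after replacing $(i,j)$ by $(N-i,N-j)$. Type I is immediate. Consequently,
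$$\pm g\text{ increases at rate at least }b/(9\ell)\text{ along each directed edge of }T^\pm. \tag{2.2}$$

Each vertex is the origin of at most one edge: if it lies on a common side of two large squares, both prescribe the same edge along that side. By (2.2), there is no directed cycle, and hence no cycle at all. Distinct edges meet only at endpoints. A directed path stays in one large square, so it terminates. Thus each component is a tree, rooted at its only vertex without an outgoing edge. This proves (3).

We also record a converse. Let $w\in[0,N]^2$ be mixed, with residue in $[3,n-2]$. If $c(w)=1$, then $w=v+e(v)$ with $v$ odd. The number $\rho(v)$ is odd and equals $\rho(w)$ or $\rho(w)-1$, so its residue lies in $[3,n-3]$. Also $v\in[0,N]^2$, because the coordinate in which it differs from $w$ equals $\rho(v)$. Hence $w$ is the midpoint of an edge of $T^+$. In the same way, if $c(w)=0$, then $w$ is the midpoint of an edge of $T^-$.

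*Step 4: the new extrema.* Let $x$ be a local maximum of $\tilde g$ but not of $g$. By Fact 2.6, $x$ lies in a large square in which $\rho(x)<N$. The function $\rho$ increases strictly from $x$ towards $(N,N)$. So $x$ belongs to a unit square of this large square for which $\rho_0\le\rho(x)<\rho_0+1$.

By Fact 2.6, $\tilde g(x)$ is the top value of that unit square. On a thin square, the top value is attained only where $\rho=\rho_0+1$. The square is therefore thick, and $\rho(x)<ln+n-1$.

If $x$ is its odd vertex, then $x$ is the origin of an edge of $T^+$. Otherwise $x\in(v,w]$, where $v$ is the odd vertex and $w$ is a mixed vertex having the top value. The residue of $w$ is not $2$, since $w$ has the top value. It is not $n-1$ either. Indeed, in that case $\rho(v)=\rho(w)$ by parity, and we would have $\rho(x)=ln+n-1$.

By Step 3, $w$ is the midpoint of an edge of $T^+$. The point $v$ is one of its endpoints, so $x$ is interior to this edge. In both cases, (2.2) gives (4).

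For a local minimum, choose a large square with $\rho(x)>0$ and move towards $(0,0)$. This gives a thick square with $\rho_0<\rho(x)\le\rho_0+1$. The argument is then the same, with odd and even exchanged and with the residues $n-1$ and $2$ exchanged. $\square$

For $d=3$, we shall send the ridges and the valleys into two disjoint grids of lines. Let $\Gamma^+$ (resp. $\Gamma^-$) be the set of points of $\mathbb R^3$ having at least two odd (resp. even) integer coordinates. Then
$$\operatorname{dist}(\Gamma^+,\Gamma^-)\ge1,\qquad3\Gamma^\pm\subset\Gamma^\pm. \tag{2.3}$$

**Lemma 2.8.** *Let $T$ be a rooted tree with its path metric, let $\gamma:T\to\mathbb R^3$ be $K$-Lipschitz with $K>0$, and let $\delta>0$. For either sign, there is a $10K$-Lipschitz map $\tilde\gamma:T\to\delta\Gamma^\pm$ with $|\tilde\gamma-\gamma|\le13\delta$.*

**Proof.** Call *nodes* the points where three lines of $\delta\Gamma^\pm$ meet. For each $z\in\mathbb R^3$, fix a node $\pi(z)$ within $2\delta$ of $z$. For each pair of nodes $z,z'$, fix a path from $z$ to $z'$ in $\delta\Gamma^\pm$ of length at most $2|z-z'|$.

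Let $y\in T$ be at distance $(j+\theta)\delta/K$ from the root, with $j$ an integer and $0\le\theta<1$. For $0\le i\le j$, let $y_i$ be the point at distance $i\delta/K$ from the root on the path to $y$. Put $y_{-1}=y_0$.

The nodes $\pi\gamma(y_{j-1})$ and $\pi\gamma(y_j)$ are at most $5\delta$ apart. Let $\tilde\gamma(y)$ be the point reached after the fraction $\theta$ of the chosen path between them. Then $\tilde\gamma$ is continuous and has speed at most $10K$. Finally, $|\tilde\gamma(y)-\gamma(y)|\le10\delta+2\delta+\delta$. $\square$

**Proof of Theorem 2.5.** Set
$$b_k=2^ka_k,\quad c_k=2^{-k}\quad\text{if }d=3;\qquad b_k=a_k,\quad c_k=(k+1)^{-2}\quad\text{if }d=1 .$$
In both cases, $c_kb_k/\ell_k=\Lambda_k$ and $\Lambda_{k+1}\ge64\Lambda_k$.

*Step 1: the iteration.* The function $g_0(x_1,x_2)=\operatorname{dist}(x_2,2\mathbb Z)$ is $(1,1)$-admissible. Put $T_0^+=g_0^{-1}(1)$ and $T_0^-=g_0^{-1}(0)$. For $k\ge1$, apply Lemma 2.7 to $g_{k-1}$ with
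$$M=\frac{b_{k-1}}{4b_k},\qquad n=\frac{4\,b_k/\ell_k}{b_{k-1}/\ell_{k-1}} .$$
These are powers of two, with $M\ge Q/8$ and $n\ge4Q$. We obtain periodic $(\ell_k,b_k)$-admissible functions $g_k$, with values in $[0,1]$, and periodic sets $T_k^\pm$. Put
$$E_k^\pm=\bigcup_{j\le k}T_j^\pm,\qquad E_k=E_k^+\cup E_k^- .$$
These sets are closed. By induction, Lemma 2.7 gives the following:

- $g_k(E_k)\subset b_k\mathbb Z$, and $g_j=g_k$ on $E_k$ for $j\ge k$;
- the sets $E_k$, $T_{k+1}^+$ and $T_{k+1}^-$ are pairwise disjoint;
- every local maximum of $\pm g_k$ belongs to $E_k^\pm$.

Since $|g_{k+1}-g_k|\le b_k$, the functions $g_k$ converge uniformly to some $g_\infty$. For $k\ge j\ge1$, Lemma 2.7 (1) gives $|g_k-\hat g_{j-1}|\le4b_j+\sum_{i\ge j}b_i\le6b_j$. Hence
$$|g_k(x)-g_k(y)|\le12b_j+\frac{b_{j-1}}{\ell_{j-1}}|x-y|\qquad(k\ge j\ge1). \tag{2.4}$$

*Step 2: the case $d=1$.* Define
$$G=g_\infty,\qquad F=2g_\infty+20\sum_{k\ge0}c_kg_k .$$
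For $j\ge1$, we have $G(T_j^+)\subset b_j(4\mathbb Z+3)$ and $G(T_j^-)\subset b_j(4\mathbb Z+2)$, whereas $G(E_{j-1})\subset4b_j\mathbb Z$. By induction, $G(E_k^+)$ and $G(E_k^-)$ are disjoint subsets of $a_k\mathbb Z$. This proves (1).

*Step 3: the case $d=3$.* Let $\delta_k$ be the largest integer power of three not exceeding $a_k$. Start with $G_0=(g_0,g_0,g_0)$, which maps $T_0^\pm$ into $\Gamma^\pm$. We construct periodic $50L_k$-Lipschitz maps $G_k:\mathbb R^2\to\mathbb R^3$ such that, for $k\ge1$:

(a) $G_k=G_{k-1}$ on $E_{k-1}$, and $|G_k-G_{k-1}|\le23a_k$ everywhere;

(b) $G_k(T_k^\pm)\subset\delta_k\Gamma^\pm$;

(c) $G_k$ is $500L_{k-1}$-Lipschitz on each segment contained in $T_k^\pm$.

Apply Lemma 2.8 to $G_{k-1}$ on each component of $T_k^\pm$, with $K=50L_{k-1}$, $\delta=\delta_k$ and the corresponding sign. We use the same nodes and paths for all components of a given sign, so the resulting map $\tilde\gamma$ is periodic. Let $W=\tilde\gamma-G_{k-1}$ on $T_k^+\cup T_k^-$, and $W=0$ on $E_{k-1}$.

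The set $E_k$ is a union of sides of the grid $\ell_k\mathbb Z^2$. On each of them $W$ is $550L_{k-1}$-Lipschitz, and $|W|\le13a_k$. Two distinct sides either share an endpoint or are at distance at least $\ell_k$. Therefore $W$ is Lipschitz on $E_k$, with constant
$$\max\big(550\sqrt2\,L_{k-1},\ 26a_k/\ell_k\big)=26L_k .$$

Extend each coordinate of $W$ by McShane's formula $x\mapsto\inf_{y\in E_k}\{W_i(y)+26L_k|x-y|\}$, and truncate it at $\pm13a_k$. The extension is periodic, $46L_k$-Lipschitz and bounded by $23a_k$. The map $G_k=G_{k-1}+W$ satisfies (a), (b) and (c). Its Lipschitz constant is at most $50L_{k-1}+46L_k\le50L_k$.

Now define
$$G=\tfrac12\lim_kG_k,\qquad F=20000\sum_{k\ge0}c_kg_k .$$
By (a), $G$ takes its values in $[-1,1]^3$. By (a), (b) and (2.3), we have $2G(E_k^\pm)\subset\delta_k\Gamma^\pm$. Since $\delta_k>a_k/3$, this proves (1).

*Step 4: the modulus.* Let $r=|x-y|\in[\ell_j,\ell_{j-1}]$. For $k<j$, use the Lipschitz constant $2b_k/\ell_k$ of $g_k$. For $k\ge j$, use (2.4). When $d=3$, use also the Lipschitz constant of $G_{j-1}$ and the bound $|2G-G_{j-1}|\le24a_j$. For both values of $d$, we get
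$$|F(x)-F(y)|+|G(x)-G(y)|\le C(a_j+L_{j-1}r)$$
with an absolute constant $C$. Now $a_j\le\omega(\ell_j)\le\omega(r)$ and $L_{j-1}r\le\sigma(\ell_{j-1})r\le\omega(r)$. Since $F$ and $G$ are bounded, their components belong to $C^\omega(\mathbb R^2)$.

*Step 5: proof of (2).* We treat the sign $+$. For the sign $-$, apply the same argument to the negatives of the functions below. The function $w=F+\psi\circ G$ is the uniform limit of
$$w_j=\begin{cases}20\sum_{l\le j}c_lg_l+2g_j+\psi(g_j)&\text{if }d=1,\\[2pt] 20000\sum_{l\le j}c_lg_l+\psi(G_j/2)&\text{if }d=3.\end{cases}$$

**Claim.** *If $j\ge k$ and $x\notin E_k^+$, then $w_j$ rises from $x$ at rate $\Lambda_k$ along some segment.*

*Proof of the claim.* The point $x$ is not a local maximum of $g_k$. Let $i\in[k,j]$ be the largest index such that $x$ is not a local maximum of $g_i$.

If $i=j$, Fact 2.6 gives a segment $S$ along which $g_i$ rises from $x$ at rate $b_i/(9\ell_i)$. If $i<j$, Lemma 2.7 (4) gives such a segment inside $T_{i+1}^+$, and then $g_{i+1},\dots,g_j$ are constant on $S$. In both cases, $\sum_{l\le j}c_lg_l$ rises from $x$ along $S$ at rate
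$$\frac{\Lambda_i}9-2\sum_{l<i}\Lambda_l\ \ge\ \Big(\frac19-\frac2{63}\Big)\Lambda_i\ \ge\ \frac{\Lambda_i}{20}.$$

If $d=1$, then $g_j\ge g_j(x)$ on $S$, and $z\mapsto2z+\psi(z)$ is nondecreasing. So $w_j$ rises at rate $\Lambda_i$.

If $d=3$, then $G_j$ is $500L_i$-Lipschitz on $S$. This follows from its global Lipschitz constant when $i=j$, and from (a) and (c) when $i<j$. So $w_j$ rises at rate $1000L_i-500L_i\ge\Lambda_i$. The claim is proved.

Finally, let $x\notin E_k^+$ and $q\in D^+w(x)$. Choose a $\mathcal C^1$ function $\varphi$ with $\varphi'(x)=q$ such that $w-\varphi$ has a strict local maximum at $x$. For large $j$, the function $w_j-\varphi$ has a local maximum at a point $x_j\notin E_k^+$, with $x_j\to x$. The claim gives $|\varphi'(x_j)|\ge\Lambda_k$. Hence $|q|\ge\Lambda_k$. $\square$

## 3. Application to the singlevaluedness of Hamilton-Jacobi operators

We use the notion of solution due to Crandall and Lions [10].

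**Definition 3.1.** Let $H:X^*\to\mathbb R$ and $u,f:X\to\mathbb R$ be continuous. The function $u$ is a *viscosity solution* of $H(Du)=f$ if, for every $x\in X$,
$$H(p)\le f(x)\ \text{ for all }p\in D^+u(x),\qquad H(p)\ge f(x)\ \text{ for all }p\in D^-u(x).$$
For $u$ in the space $UC(X)$ of uniformly continuous functions, $A_Hu$ is the set of all $f\in UC(X)$ for which this holds. We say that $A_H$ is *singlevalued* on a class of functions if $A_Hu$ has at most one element for each $u$ in the class.

Throughout this section, $\lambda:[0,\infty)\to[1,\infty)$ is nondecreasing. We write $H\in\mathcal H_\lambda$ if there is a constant $C$ such that
$$|H(p)-H(q)|\le C\lambda(R)\,\|p-q\|\qquad\text{whenever }\|p\|,\|q\|\le R .$$

**Theorem 3.2.** *Let $X$ be a Banach space with a $\mathcal C^1$ Lipschitz bump and $\dim X\ge5$. Let $\omega$ be a modulus. The following are equivalent:*

(1) *$A_H$ is singlevalued on $C^\omega(X)$ for every $H\in\mathcal H_\lambda$.*

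(2) *$\liminf_{r\to0}\omega(r)\lambda(K\sigma(r))=0$ for every $K>0$.*

*The implication from (2) to (1) needs no restriction on the dimension.*

The implication from (1) to (2) is contained in the following more precise result, which needs no bump function.

**Theorem 3.3.** *Let $X$ be a Banach space and $\omega$ a modulus. Assume that one of the following holds:*

(a) *$\dim X\ge5$ and $\sigma_*=\sigma$;*

(b) *$\dim X\ge3$ and $\sigma_*=\sigma/\log^2(2+\sigma)$.*

*Suppose that, for some $K>0$,*
$$\liminf_{r\to0}\ \omega(r)\,\lambda(K\sigma_*(r))>0. \tag{3.1}$$
*Then there are a $\mathcal C^\infty$ Hamiltonian $H\in\mathcal H_\lambda$ with values in $[0,1]$ and a bounded function $u\in C^\omega(X)$ such that $A_Hu$ contains two distinct bounded $\mathcal C^\infty$ functions. If $X=\mathbb R^n$, then $u$ and these two functions can be taken periodic.*

**Proof.** By Fact 1.1, it suffices to work on $\mathbb R^{2+d}$, with $d=3$ in case (a) and $d=1$ in case (b). One then composes the Hamiltonian with $J^*$ and the other functions with $P$.

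Condition (3.1) forces $\omega$ to be non-Lipschitz. After changing $K$, we may assume that $\omega(1)=1$. Let $F$, $G$ and $E_k^\pm$ be given by Theorem 2.5.

*Step 1: a periodic substitute for the product $sz$.* For $|s|\le1$, put
$$\Phi(s,z)=\min\big(sz,\ 1-4|s|-s^2\big).$$
Let $|z|\le1$. The function $\Phi(\cdot,z)$ is concave on $[-1,1]$. It equals $sz$ for $|s|\le1/6$, and $1-4|s|-s^2$ for $|s|\ge1/3$. Extend it periodically in $s$. At the odd integers its slope jumps from $-6$ to $6$, so it has no supergradient there.

Choose an even $\mathcal C^\infty$ function $\zeta:\mathbb R\to[0,1]$ which equals $1$ on $[-5,5]$ and vanishes outside $(-6,6)$. Let $f_0$ be the periodic function equal to $\zeta(4+2|s|)$ on $[-1,1]$. It is smooth, it equals $1$ on $[-1/2,1/2]$, and $f_0(\pm1)=0$. For $|s|\le1$ we have:

(i) If $\tau\in D^+\Phi(\cdot,z)(s)$, then $\zeta(\tau)\le f_0(s)$.

(ii) If $\tau\in D^-\Phi(\cdot,z)(s)$ and $|s|<1$, then $\zeta(\tau)=f_0(s)$, and either $\tau=z$ or $|\tau|\ge4$.

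Indeed, in (i), either $|s|\le1/3$ and $f_0(s)=1$, or $1/3<|s|<1$ and $|\tau|=4+2|s|$. In (ii), concavity forces $\Phi(\cdot,z)$ to be differentiable at $s$. So either $\tau=z$ and $|s|\le1/3$, or $|\tau|=4+2|s|$.

For $(x,t)\in\mathbb R^2\times\mathbb R^d$, define
$$u(x,t)=F(x)+\sum_{i=1}^d\Phi(t_i,G_i(x)),\qquad f(t)=\prod_{i=1}^df_0(t_i).$$
The function $u$ is periodic and belongs to $C^\omega(\mathbb R^{2+d})$.

Let $t\in[-1,1]^d$ and $(q,\tau)\in D^\pm u(x,t)$. The function $z\mapsto\sum_i\Phi(t_i,z_i)$ is $2$-Lipschitz. Restricting the test function and applying Theorem 2.5, we get
$$\tau_i\in D^\pm\Phi(\cdot,G_i(x))(t_i)\ \text{ for all }i,\qquad x\in E_k^\pm\ \text{ whenever }|q|<\Lambda_k. \tag{3.2}$$

*Step 2: the Hamiltonian.* Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put
$$\chi_0(q)=\chi(|q|/\Lambda_0),\qquad\chi_k(q)=\chi(|q|/\Lambda_k)-\chi(|q|/\Lambda_{k-1})\quad(k\ge1).$$
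These functions form a locally finite smooth partition of unity on $\mathbb R^2$, with uniformly bounded derivatives. If $\chi_k(q)\ne0$, then $|q|<\Lambda_k$, and also $|q|>\Lambda_{k-1}/2$ when $k\ge1$.

By mollification, choose smooth functions $\theta_k:\mathbb R^d\to[0,1]$ with $|\theta_k'|\le C/a_k$, equal to $1$ on $G(E_k^+)$ and to $0$ at distance at least $a_k/6$ from that set. Then $\theta_k$ vanishes on $G(E_k^-)$ and outside $[-2,2]^d$. Define
$$H(q,\tau)=\Big(1-\sum_{k\ge0}\chi_k(q)\theta_k(\tau)\Big)\prod_{i=1}^d\zeta(\tau_i).$$
This function is $\mathcal C^\infty$, takes its values in $[0,1]$, and satisfies
$$|H'(q,\tau)|\le C/a_k\qquad\text{if }|q|<\Lambda_k/2. \tag{3.3}$$

*Step 3: the two equations.* Choose a smooth periodic function $\beta:\mathbb R^d\to[0,1]$ with $\beta(0)=1$ which vanishes outside $(-1/6,1/6)^d+2\mathbb Z^d$. Let $t\in[-1,1]^d$.

Suppose that $(q,\tau)\in D^+u(x,t)$. By (i), $H(q,\tau)\le f(t)$. If moreover $t\in(-1/6,1/6)^d$, then $f(t)=1$ and $\tau=G(x)$. In that case (3.2) gives $\theta_k(\tau)=1$ whenever $\chi_k(q)\ne0$, so that $H(q,\tau)=0$. In all cases,
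$$H(q,\tau)\le f(t)-\beta(t).$$

Suppose now that $(q,\tau)\in D^-u(x,t)$. If some $|t_i|=1$, then $H(q,\tau)\ge0=f(t)$. Otherwise (ii) gives $\prod_i\zeta(\tau_i)=f(t)$, and there are two possibilities. If some $|\tau_i|\ge4$, then all the $\theta_k(\tau)$ vanish. If not, then $\tau=G(x)$, and (3.2) gives $\theta_k(\tau)=0$ whenever $\chi_k(q)\ne0$. In all cases,
$$H(q,\tau)\ge f(t).$$
Hence both $f$ and $f-\beta$ belong to $A_Hu$.

*Step 4: the growth of $H'$.* By Fact 2.4, $Q^k\le L_k\le\sigma(\ell_k)<2L_k$. Therefore $\sigma_*(\ell_k)\le C\Lambda_k$ in both cases (a) and (b). By (3.1), there are constants $C_1,K_1$ such that
$$1/a_k\le C_1\lambda(K_1\Lambda_k)\qquad(k\ge0).$$
For $k\ge1$, Fact 2.4 gives either $a_k=a_{k-1}/Q$ or $\Lambda_k\le Q\Lambda_{k-1}$. In either case,
$$1/a_k\le QC_1\lambda(QK_1\Lambda_{k-1}).$$

Given $p=(q,\tau)$, apply (3.3) with the least $k$ such that $|q|<\Lambda_k/2$. Either $k=0$ or $\Lambda_{k-1}\le2|p|$. Thus $|H'(p)|\le C\lambda(K_2|p|)$, where $K_2=2QK_1$. The Hamiltonian $H(\cdot/K_2)$ and the function $K_2u$ have all the required properties. $\square$

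**Proof of Theorem 3.2.** If (2) fails, then (1) fails by Theorem 3.3 (a).

Assume (2). Let $H\in\mathcal H_\lambda$, $u\in C^\omega(X)$ and $f_1,f_2\in A_Hu$, and suppose that $f_1(x_0)<f_2(x_0)$. Choose $\delta,\varepsilon>0$ such that $f_2(y)-f_1(x)\ge\delta$ for all $x,y$ within $2\varepsilon$ of $x_0$. Apply Proposition 2.2 with a suitable multiple of $\omega$. For every $r\le\varepsilon$, we obtain
$$\delta\le f_2(x^-)-f_1(x^+)\le H(p^-)-H(p^+)\le C\,\omega(r)\,\lambda(K\sigma(r)),$$
where $C$ and $K$ do not depend on $r$. This contradicts (2). $\square$

**Corollary 3.4.** *Let $X$ be a Banach space with a $\mathcal C^1$ Lipschitz bump and $\dim X\ge3$.*

(1) *The operator $A_H$ is singlevalued on $UC(X)$ for all $H\in\mathcal H_\lambda$ if and only if $\lambda$ is bounded.*

(2) *The operator $A_H$ is singlevalued on $C^\omega(X)$ for all $H$ which are Lipschitz on bounded sets if and only if $\omega(r)=O(r)$.*

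(3) *Let $\omega(r)=r^\alpha$ and $\lambda(R)=(1+R)^{m-1}$, with $0<\alpha<1<m$. Singlevaluedness on $C^\omega(X)$ holds for all $H\in\mathcal H_\lambda$ if $\alpha>1-1/m$. It fails for some $H\in\mathcal H_\lambda$ if $\alpha<1-1/m$, and also if $\alpha=1-1/m$ and $\dim X\ge5$.*

**Proof.** (1) If $\lambda$ is bounded, then $H$ is uniformly continuous and [1, Theorem 3.5] applies. If $\lambda$ is unbounded, let $\omega$ be the least concave majorant of
$$r\longmapsto\max\big(\min(\sqrt r,1),\ 1/\lambda(r^{-1/4})\big).$$
This function is bounded and nondecreasing, and it tends to $0$ at $0$. So $\omega$ is a modulus. For small $r$, we have $\sigma(r)/\log^2(2+\sigma(r))\ge\sigma(r)^{1/2}\ge r^{-1/4}$. Hence Theorem 3.3 (b) applies with $K=1$.

(2) A Hamiltonian which is Lipschitz on bounded sets belongs to some $\mathcal H_\lambda$. If $\sigma$ is bounded, condition (2) of Theorem 3.2 holds for every $\lambda$. Otherwise, the function $\sigma_*$ of Theorem 3.3 (b) tends to infinity at $0$, and (3.1) holds for
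$$\lambda(R)=\sup\big(\{1\}\cup\{1/\omega(r):0<r\le1,\ \sigma_*(r)\le R\}\big).$$

(3) As $r\to0$, the product $\omega(r)\lambda(K\sigma(r))$ is comparable to $r^{\alpha m-(m-1)}$. When this exponent is negative, the logarithm in Theorem 3.3 (b) does not affect (3.1). The assertions now follow from Theorems 3.2 and 3.3. $\square$

**Remark 3.5.** (a) The criterion also applies outside the power scale. For example, under the assumptions of Theorem 3.2 on $X$, take $\omega(r)=r\log(e/r)$ near $0$ and $\lambda(R)=\exp(R^\gamma)$ with $\gamma>0$. Then all $A_H$ with $H\in\mathcal H_\lambda$ are singlevalued on $C^\omega(X)$ exactly when $\gamma<1$.

(b) The logarithm in Theorem 3.3 (b) comes from the summable weights $c_k$ used when $G$ is real valued. We do not know whether Theorem 3.2 holds without change in dimensions three and four. Our construction gives no counterexample in dimension two.
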